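# Robust Streaming PCA beyond the Worst Case: Instance Optimality and Its Limit in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming PCA in a Gaussian spiked model whose rank-$k$ signal in $\mathbb R^p$ drifts over time. Bienstock, Jeong, Shukla and Yun showed that the worst-case error levels off at a value $\rho$ after a critical time $T_c$. We analyze each trajectory separately, against an oracle that knows the whole trajectory up to one rotation of $\mathbb R^p$. We assume known model parameters, a bounded condition number, $p\ge16k$, a lower bound on the noise level, $T\ge T_c$, and small $\rho\log(pT)$. If $T=o((p/k)^{2/5}T_c)$ and $\rho\log(pT)\to0$, the oracle's error is asymptotic to the square root of a ridge leverage score. One single-pass algorithm with subquadratic memory then attains this error on every trajectory, up to a factor $1+o(1)$. The error can be smaller than $\rho$ by a power of $p/k$, even under drift at full speed. We also determine the optimal competitive ratio against the oracle up to constants. It is bounded if and only if $T=O((p/k)^{2/5}T_c)$.

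## 1 Introduction

Streaming PCA estimates a low-dimensional signal subspace in one pass over the data. When the subspace moves, the estimator must decide how to use old observations. Bienstock, Jeong, Shukla and Yun [1] studied this question in the model

$$x_t=A_tz_t+\sigma w_t,\qquad t=1,\dots,T. \tag{1}$$

Here $A_t\in\mathbb R^{p\times k}$ is deterministic, $\sigma>0$, and the $z_t,w_t$ are independent standard Gaussian vectors. The matrix $A_tA_t^\top$ has nonzero eigenvalues at least $\delta$ and changes by at most $\Gamma>0$ per step. The goal is to estimate $\operatorname{ran}A_T$. Put

$$\gamma=\frac\Gamma\delta,\quad \nu=\frac{\sigma^2(\sigma^2+\delta)}{\delta^2},\quad a=p\nu,\quad \rho=(a\gamma)^{1/3},\quad T_c=\frac a{\rho^2},\quad m=\frac T{T_c},\quad q=\frac pk .$$

The main results of [1] are a minimax lower bound of order $\min\{1,\rho+\sqrt{a/T}\}$ and an upper bound for the noisy power method. The upper bound is $\tilde O(\rho)$ for well-conditioned signals when $p\sigma^2\gtrsim k\delta$ and $T$ is large. In the worst case, therefore, observations older than $T_c$ do not improve the rate.

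This says little about a given trajectory. Old observations reveal the directions in which the subspace has moved, and it may move in them again. We quantify what this is worth, with the following contributions.

1. **(Lower bound; Section 4)** For every trajectory, we bound from below the error of an oracle that knows the trajectory up to a rotation (Theorem 1). The bound is explicit and requires no assumption on the drift.

2. **(Algorithm analysis; Section 5)** We give a single-pass algorithm with a trajectory-wise guarantee (Theorem 2). Under Assumptions 1 and 2 below, it matches the oracle up to $1+o(1)$ when $m=o(q^{2/5})$ and $\rho\log(pT)\to0$. On the rotating subspace used in the experiments of [1], its error at $m\asymp q^{2/5}$ is $O(\rho\,q^{-1/5})$. For fixed $k,\sigma,\delta$, this replaces $p^{1/3}\Gamma^{1/3}$ by $p^{2/15}\Gamma^{1/3}$.

3. **(Competitive ratio; Section 6)** Under the same two assumptions, the best ratio to the oracle that any estimator can guarantee is of order
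$$\Psi=\max\Big\{1,\ \min\Big\{m^{1/2},\ (m^5/q^2)^{3/22},\ m^{1/2}(q\rho^2)^{-1/5}\Big\}\Big\} \tag{2}$$
(Theorem 3). Hence the exponent $2/5$ cannot be improved, even with unlimited memory.

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, and $s_i,\lambda_i$ for singular values and eigenvalues in decreasing order. A *frame* is a matrix with orthonormal columns. The distance $d$ between two $k$-dimensional subspaces is the norm of the difference of their projectors. We set $M_t=A_tA_t^\top$ and let $P_t$ project onto $\operatorname{ran}A_t$. The constants $c,C>0$ depend only on the condition number $\mu$ of Definition 1. Memory is counted in real numbers.

## 2 Related work

**Streaming PCA.** The block power method [2, 3] and Oja's algorithm [4, 5, 6] are well understood for stationary data, as are the minimax rates [7]. Under drift, the closest work is [1]. Luo et al. [8] study the dynamic regret of Oja updates. We know of no earlier trajectory-wise characterization of the error in model (1).

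**Learning under drift.** Mazzetto and Upfal [9] adapt the length of a window to unknown drift. Gafni, Iyengar and Zeevi [10] study the reuse of old data for tracking a mean with recurring values. Our benchmark can exploit any linear relation between the past and terminal subspaces.

**Symmetric oracles and shrinkage.** Competing with an oracle that knows the instance up to a symmetry is an established idea; see Orlitsky and Suresh [11] for permutations. Borrowing strength across high-dimensional means goes back to Stein and to Efron and Morris [12]. Blanchard, Fermanian and Marienwald [13] learn convex weights for this purpose, against an oracle that knows which means are close to the target. Our oracle knows all inner products along the trajectory.

**Techniques.** Theorem 1 builds on Wahl's van Trees inequalities for the Haar measure [14], which concern identically distributed samples and quadratic loss. We need drifting samples, the first moment of $d$, and a sharp constant. Ridge leverage scores come from kernel regression [15]. The principle that noise in regressors acts as a ridge penalty is classical [16]. Our warm start uses the power method of [2, 3], and its analysis adapts the backward-frame argument of [1].

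## 3 Mathematical framework

**Definition 1 ([1]).** For $\mu\ge1$, the temporal uncertainty set $\mathrm{Tu}(\delta,\Gamma)$ consists of the trajectories $\mathcal A=(A_t)_{t\le T}$ with
$$\delta\le\lambda_k(M_t)\le\lambda_1(M_t)\le\mu\delta,\qquad \|M_t-M_{t-1}\|\le\Gamma .$$

For an orthogonal matrix $O$, write $O\mathcal A=(OA_t)_{t\le T}$. Estimators may be randomized.

**Definition 2.** The error of an estimator $\phi$ on $\mathcal A$ is $\mathcal R^\phi(\mathcal A)=\mathbb E\,d(\operatorname{ran}A_T,\phi)$. The *oracle error* and the *optimal competitive ratio* are
$$\mathcal R^\circ(\mathcal A)=\inf_\phi\sup_{O}\mathcal R^\phi(O\mathcal A),\qquad \mathcal C^*=\inf_\phi\sup_{\mathcal A\in\mathrm{Tu}(\delta,\Gamma)}\frac{\mathcal R^\phi(\mathcal A)}{\mathcal R^\circ(\mathcal A)} .$$
Both infima range over all estimators, with no memory constraint.

The oracle may be tailored to $\mathcal A$, so it knows every matrix $A_s^\top A_t$. Clearly $\mathcal C^*\ge1$. Rotating the data by an independent Haar matrix, and rotating the estimate back, shows that
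$$\mathcal R^\circ(\mathcal A)=\inf_\phi\int\mathcal R^\phi(O\mathcal A)\,dO. \tag{3}$$

**Definition 3.** Let $J_t=\sigma^{-2}M_t^2(M_t+\sigma^2I)^{-1}$, $J=\sum_{t\le T}J_t$ and $\tau_D=\sum_{i>D}\lambda_i(J)$. For $L\ge1$, define $\mathcal E_L=\mathcal E_L(\mathcal A)>0$ by
$$\mathcal E_L^2=\max_{u\in\operatorname{ran}A_T,\ \|u\|=1}u^\top\Big(I+\frac J{Lp}\Big)^{-1}u=\max_{y\neq0}\frac{\|P_Ty\|^2}{\|y\|^2+y^\top Jy/(Lp)} .$$

Thus $\mathcal E_L^2$ is a normalized ridge leverage score of the terminal subspace relative to its history. We have $\mathcal E_1\le\mathcal E_L\le\min\{1,\sqrt L\,\mathcal E_1\}$.

**Assumption 1.** We have $p\ge16k$, $a\ge k$, $T\ge T_c$, and $\eta:=\sqrt{\rho\log(pT)}\le c_0$, where $c_0=c_0(\mu)$ is a small constant.

**Assumption 2.** We have $a\ge kq^{1/5}$.

The condition $a\ge k$ follows from $p\sigma^2\ge k\delta$, the regime in which [1] obtains rate optimality. Assumption 2 follows from $\sigma^2/\delta\ge(k/p)^{4/5}$. Our restriction on $\Gamma$ is stronger than that of [1] by a polylogarithmic factor. Our algorithm is given $\sigma,\delta,\Gamma,k$ and $T$.

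## 4 Trajectory-wise lower bound

**Theorem 1 (Lower bound).** *In model (1), let $\mathcal A$ be any sequence of rank-$k$ matrices. For every $L\ge1$ and every integer $0\le D\le p-k-3$,*
$$\mathcal R^\circ(\mathcal A)\ \ge\ \frac{p-D-k-3}{\sqrt{Lp^2+\tau_D}}\ \mathcal E_L(\mathcal A).$$

The proof, in Appendix B, integrates by parts on the orthogonal group. With $L=1$, the prefactor tends to one whenever $D+k=o(p)$ and $\tau_D=o(p^2)$.

Under Assumption 1, a single trajectory recovers the lower bound of [1]. Keep $A_t/\sqrt\delta$ equal to a fixed frame, except that one column turns toward a new direction $f$ by the angle $(\rho-\gamma(T-t))_+$. Then $J$ has rank at most $k+1$, and $f^\top Jf\le2p$. Taking $y=f$ in Definition 3 gives $\mathcal E_1\ge\sin(\rho)/\sqrt3$, so $\mathcal R^\circ\ge c\rho$.

## 5 Convergence analysis

The algorithm first learns from the past a space that nearly contains $\operatorname{ran}A_T$. It then performs PCA inside that space on a short final block.

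### 5.1 Algorithm

Call $\beta\in(0,1]$ *admissible* if $\beta^3p\ge k$ and $\beta a\ge k$. Set
$$B=\lceil\beta T_c/8\rceil,\quad r=\lfloor\beta^3q\rfloor,\quad b_0=\lceil a/\rho\rceil,\quad n_P=\lceil7\log(pT)\rceil,\quad T_0=n_Pb_0 .$$
For $0\le j\le n_B:=\lfloor(T-T_0)/B\rfloor-1$, let $t_j=T-jB$. Let $X_j$ be the $p\times B$ matrix of observations in $I_j=(t_j-B,t_j]$.

**Algorithm 1.**

1. *Pilots.* Divide time into epochs of length $T_0$. In each epoch, start from a fresh $p\times k$ standard Gaussian matrix. For each of the $n_P$ consecutive batches $X$ of size $b_0$, multiply by $XX^\top/b_0-\sigma^2I$ and orthonormalize.
2. *Sketches.* For $j\ge1$, let $Q_j$ be the output of the last epoch completed before $I_j$. Store
$$Y_j=\sigma^{-1}(X_jX_j^\top-B\sigma^2I)\,Q_j\,(Q_j^\top X_jX_j^\top Q_j)^{-1/2}.$$
3. *Compression.* Let $\hat V$ hold the leading $\min\{2kr,\operatorname{rank}Y\}$ left singular vectors of $Y=[Y_1,\dots,Y_{n_B}]$.
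4. *Output.* Return $\hat V$ times the leading $k$ eigenvectors of $\hat V^\top X_0X_0^\top\hat V$.

All products can be accumulated in one pass. The memory is $O(p\min\{km/\beta,\,p\})$, since one may store $YY^\top$ in place of $Y$. The algorithm is rotation-equivariant in law.

### 5.2 Guarantees

The normalization in step 2 makes the noise nearly standard Gaussian and gives the signal the weights $J_t$. Write $\tilde J=B\sum_{j=1}^{n_B}J_{t_j}$.

**Lemma 1 (Sketch decomposition).** *Under Assumption 1, let $\mathcal A\in\mathrm{Tu}(\delta,\Gamma)$ and let $\beta$ be admissible. On an enlarged probability space, $Y=F+G+\Xi$, where $G$ is a standard Gaussian matrix and the columns of $F$ lie in $\sum_j\operatorname{ran}A_{t_j}$. There is an event $\mathfrak E$, independent of $X_0$ and of probability at least $1-C/T$, such that*
$$(1-C\eta)\tilde J\preceq FF^\top\preceq(1+C\eta)\tilde J\ \text{ on }\mathfrak E,\qquad \mathbb E\big[\|\Xi\|^2\mathbf 1_{\mathfrak E}\big]\le Cpm\beta^2 .$$

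Define
$$\chi(r)=\min\Big\{\Big(\frac mr\Big)^3,\frac m{r\rho^2}\Big\},\qquad \kappa=m\beta^2+\chi(r).$$
The first term of $\kappa$ is the cost of blocking, and the second is the cost of compression.

**Theorem 2 (Trajectory-wise upper bound).** *Under Assumption 1, let $\phi$ be Algorithm 1 with an admissible $\beta$. Put $L=\max\{1,\kappa\}$ and $\epsilon=\min\{1,\kappa\}$. For every $\mathcal A\in\mathrm{Tu}(\delta,\Gamma)$,*
$$\frac{\mathcal E_L(\mathcal A)}{(1+C\epsilon)\sqrt L}\ \le\ \mathcal R^\circ(\mathcal A)\ \le\ \mathcal R^\phi(\mathcal A)\ \le\ (1+C\eta+C\epsilon^{1/4})\,\mathcal E_L(\mathcal A).$$

**Proof sketch.** By Lemma 1, $\|u-Yw\|^2\approx\|u-Fw\|^2+p\|w\|^2$ for $u\in\operatorname{ran}A_T$. The distance from $u$ to the span of the sketches is thus the residual of a ridge regression. The algorithm benefits from the best weights $w$ without computing them. Compression preserves this residual and reduces the dimension for the final block to at most $2kr$. Appendices C and D give the proofs.

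**Corollary 1 (Instance optimality).** *Under Assumptions 1 and 2, suppose that $\vartheta:=m/q^{2/5}\le1$. With $\beta=q^{-1/5}$, Algorithm 1 uses $O(p^{8/5}k^{2/5})$ memory and satisfies, for every $\mathcal A\in\mathrm{Tu}(\delta,\Gamma)$,*
$$\frac{\mathcal E_1(\mathcal A)}{1+C\vartheta^{1/4}}\le\mathcal R^\circ(\mathcal A)\le\mathcal R^\phi(\mathcal A)\le(1+C\eta+C\vartheta^{1/4})\,\mathcal E_1(\mathcal A).$$
*With $\beta=m^{-1/2}$, it uses $O(pkm^{3/2})$ memory and satisfies $\mathcal R^\phi(\mathcal A)\le C\mathcal R^\circ(\mathcal A)$.*

*Proof.* Both values are admissible, and $r\ge\beta^3q/2$. The first gives $\kappa\le\vartheta+8\vartheta^3$, and the second gives $\kappa\le9$. Apply Theorem 2 and $\mathcal E_1\le\mathcal E_L\le\sqrt L\,\mathcal E_1$. ∎

**The worst case.** Lemma 2 below shows that $\mathcal E_1\le\sqrt2\rho$. Under Assumption 1 alone, running the algorithm with $\beta=1$ on the last $\lceil T_c\rceil$ observations therefore gives
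$$\mathcal R^\phi(\mathcal A)\le C\rho \tag{4}$$
with $O(pk)$ memory. This is the rate of [1] without its logarithmic factors.

**Uniform rotation.** In the synthetic experiments of [1, Appendix I], one direction rotates in a fixed plane by $\omega=\arcsin\gamma$ per step and the others are fixed. Write $M_t=\delta U_tU_t^\top$. Each column of $U_t$ satisfies $u_T=2\cos(\omega' i)u_{T-i}-u_{T-2i}$ with $\omega'\in\{0,\omega\}$. Hence $\|P_Ty\|\le2\|P_{T-i}y\|+\|P_{T-2i}y\|$. Squaring and averaging over $1\le i<T/2$ gives $\|P_Ty\|^2\le C\nu\,y^\top Jy/T$, and so $\mathcal E_1\le C\sqrt{a/T}$. Throughout the range of Corollary 1, Algorithm 1 thus attains the stationary rate on this trajectory, without being told its form.

## 6 The optimal competitive ratio

**Theorem 3 (Competitive ratio).** *Under Assumptions 1 and 2,*
$$c\,\Psi\le\mathcal C^*\le C\,\Psi,$$
*with $\Psi$ as in (2). The upper bound is attained by Algorithm 1, run on the whole stream or on its last $\lceil T_c\rceil$ observations.*

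We have $\Psi=1$ for $m\le q^{2/5}$. For larger $m$, we have $\vartheta^{1/2}\le\Psi\le\vartheta^{15/22}$ with $\vartheta=m/q^{2/5}$. So, under these assumptions, constant-factor instance optimality is possible exactly when $T=O((p/k)^{2/5}T_c)$.

The obstruction is a trajectory that explores many directions and then makes a small final move along an unknown combination of them. The oracle knows the coefficients of that combination. Any other estimator must learn them during the final move. Appendix E gives the proof.

## 7 Conclusion

In the regime studied here, a ridge leverage score governs the error on each trajectory for up to $(p/k)^{2/5}$ critical times. Beyond that horizon, the price of not knowing the trajectory is given by (2). We have not determined the least memory needed for instance optimality. Unknown parameters, non-Gaussian observations and unbounded condition numbers also lie outside our upper bounds.

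## A Preparation for Detailed Proofs

Except in Appendix B, Assumption 1 holds and $\mathcal A\in\mathrm{Tu}(\delta,\Gamma)$. Put $\ell=\log(pT)$. "With high probability" means with probability at least $1-C(pT)^{-4}$. We repeatedly use
$$\gamma T_c=\rho,\qquad T_c/\nu=p/\rho^2,\qquad T^{-1}\le\rho^2,\qquad \rho\le\eta^2,\qquad \max\{\sigma^2/\delta,\ \sigma^4/\delta^2\}\le\nu .$$

### A.1 Standard facts

Let $G$ be an $n_1\times n_2$ standard Gaussian matrix. For $y\ge0$, each of (F1)–(F3) holds with probability at least $1-2e^{-y}$ [17, 18]. We also use the moment bounds obtained by integrating over $y$.

- **(F1)** $\sup_{\|w\|=1}\big|\|Gw\|-\sqrt{n_1}\big|\le\sqrt{n_2}+\sqrt{2y}$.
- **(F2)** For a fixed matrix $K$, $\|KG\|\le\|K\|_F+\|K\|(\sqrt{n_2}+\sqrt{2y})$.
- **(F3)** Let $g_1,\dots,g_n\in\mathbb R^D$ be independent centered Gaussian vectors with covariances at most $I$. For fixed signs $\varsigma_t$,
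$$\Big\|\sum_t\varsigma_t(g_tg_t^\top-\mathbb Eg_tg_t^\top)\Big\|\le C\big(\sqrt{n(D+y)}+D+y\big).$$
This is Bernstein's inequality on a net.

We need two further facts.

- **(F4)** If $n_1=n_2=k$, then $\mathbb P(s_k(G)\le y)\le C\sqrt k\,y$ [19].
- **(F5)** (Davis–Kahan) For symmetric $N,N'$, the leading $k$-dimensional eigenspaces are at distance at most $2\|N-N'\|/(\lambda_k(N)-\lambda_{k+1}(N))$.

### A.2 Geometry of a trajectory

**Lemma 2.** *The following hold.*

*(a) We have $\nu^{-1}P_t\preceq J_t\preceq\mu^2\nu^{-1}P_t$. Without changing the law of the data, we may take $A_t=U_t\Lambda_t^{1/2}$, with $U_t$ a frame, and factor $J_t=R_tR_t^\top$ so that*
$$\|A_t-A_s\|\le C\sqrt\delta\,\gamma|t-s|,\qquad\|R_t-R_s\|\le C\nu^{-1/2}\gamma|t-s| .$$

*(b) $\mathcal E_L\ge c\min\{1,\rho\sqrt{L/m}\}$ and $\mathcal E_1\le\sqrt2\rho$.*

*(c) $\tau_{kr}\le Ckrp\,\chi(r)$ for every integer $r\ge1$.*

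*Proof.* (a) The nonzero eigenvalues of $J_t$ are $\lambda^2/(\sigma^2(\lambda+\sigma^2))$ with $\lambda\in[\delta,\mu\delta]$. This gives the first claim.

Since $(I-P_{t-1})M_t=(I-P_{t-1})(M_t-M_{t-1})$, we have $\|P_t-P_{t-1}\|\le\gamma$. Using principal vectors, choose the frames inductively so that $\|U_t-U_{t-1}\|\le\sqrt2\gamma$. Then $\Lambda_t=U_t^\top M_tU_t$ changes by at most $C\delta\gamma$ per step. Set $R_t=\sigma^{-1}U_t\Lambda_t(\Lambda_t+\sigma^2I)^{-1/2}$. On matrices $N\succeq\lambda I$, the maps $N^{1/2}$ and $N^{-1/2}$ are Lipschitz in operator norm, with constants $\lambda^{-1/2}/2$ and $\lambda^{-3/2}/2$. Both increment bounds follow.

(b) The lower bound follows from $\|J\|\le\mu^2T/\nu=\mu^2pm/\rho^2$. For the last $\lceil T_c\rceil$ times, $\|P_Ty\|^2\le2\|P_ty\|^2+2\rho^2\|y\|^2$. Averaging gives $\|P_Ty\|^2\le2\rho^2(y^\top Jy/p+\|y\|^2)$.

(c) Split $\{1,\dots,T\}$ into at most $r$ intervals of diameter at most $T/r$, and choose one $U_t$ from each. Let $\Pi$ project onto the orthogonal complement of their joint span. By (a),
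$$\tau_{kr}\le\sum_t\|\Pi R_t\|_F^2\le C\frac{kT}\nu\min\{1,(\gamma T/r)^2\}=Ckrp\,\chi(r).\qquad∎$$

### A.3 One block of observations

Consider an interval $I$ of length $b$ with $k+\ell\le C\eta^2b$. Fix a reference time $t_*$ with $\theta:=\gamma\max_{t\in I}|t-t_*|\le1$, and put $A=A_{t_*}$. Write the observations in $I$ as
$$X=S+\sigma W,\qquad S=AZ+\Delta,$$
where $Z,W,\Delta$ have columns $z_t$, $w_t$ and $(A_t-A)z_t$. Let $\hat M=XX^\top/b-\sigma^2I$ and $M^0=AZZ^\top A^\top/b$.

**Lemma 3.** *(a) With high probability,*
$$\|ZZ^\top/b-I\|\le C\eta\le\tfrac12,\qquad\|\Delta\|\le C\theta\sqrt{\delta b},\qquad\|\Delta\|_F\le C\theta\sqrt{\delta bk}.$$
*In particular, $\|S\|\le C\sqrt{\delta b}$.*

*(b) Condition on any $Z$ satisfying (a), and fix a $p\times D$ frame $V$. With probability at least $1-Ce^{-y}$,*
$$\|V^\top(\hat M-M^0)V\|\le C\delta(\theta+\omega+\omega^2),\qquad \omega^2=\nu(D+y)/b .$$

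*Proof.* (a) The first bound is (F3). It implies $\|Z\|_F^2\le2bk$, which gives the third bound. For a unit vector $v\in\mathbb R^b$, the Gaussian vector $\Delta v$ has covariance of norm at most $C\theta^2\delta$ and trace at most $C\theta^2\delta k$. Apply (F2) with $y=b\log5+4\ell$, and take a union bound over a $1/2$-net. This gives the second bound.

(b) We have
$$b(\hat M-M^0)=(SS^\top-AZZ^\top A^\top)+\sigma(SW^\top+WS^\top)+\sigma^2(WW^\top-bI).$$
The first term has norm at most $C\theta\delta b$. After compression by $V$, (F2) bounds the second term by $C\sigma\sqrt{\delta b(D+y)}\le C\delta b\omega$. Fact (F3) bounds the third by $C\delta b(\omega+\omega^2)$. ∎

## B Proof of Theorem 1

Let $O$ be Haar distributed and draw the data from $O\mathcal A$. Fix an estimator with projector $\hat P$. By conditioning on its randomness, we may assume that it is deterministic.

Choose $u$ attaining $\mathcal E_L$, and let $v=(I+J/(Lp))^{-1}u$. Then
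$$v^\top u=\|v\|^2+v^\top Jv/(Lp)=\mathcal E_L^2. \tag{5}$$
Put $n=p-D-2$. Inside the span of the last $p-D$ eigenvectors of $J$, choose orthonormal $g_1,\dots,g_n$ orthogonal to $u$ and $v$. Then $\sum_ig_i^\top Jg_i\le\tau_D$. Let $K_i=g_iv^\top-vg_i^\top$. Write $\partial_i$ for differentiation along $O\mapsto Oe^{sK_i}$ at $s=0$, with the data fixed, and $\dot l_i$ for the corresponding score.

### B.1 Fisher information

Work in an eigenbasis of $M_t+\sigma^2I$, with eigenvalues $\lambda_\alpha\ge\sigma^2$. The information in $x_t$ along a skew-symmetric $K$ is
$$\tfrac12\sum_{\alpha,\alpha'}K_{\alpha\alpha'}^2\Big(\frac{\lambda_\alpha}{\lambda_{\alpha'}}+\frac{\lambda_{\alpha'}}{\lambda_\alpha}-2\Big).$$
The eigenvalues of $J_t$ are $j_\alpha=\lambda_\alpha/\sigma^2+\sigma^2/\lambda_\alpha-2$. Since $x+1/x$ increases on $[1,\infty)$, each bracket is at most $j_\alpha+j_{\alpha'}$. The information is therefore at most $\operatorname{tr}(K^\top J_tK)$. Summing over $t$ and $i$ gives
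$$\sum_i\mathbb E\,\dot l_i^{\,2}\le n\,v^\top Jv+\tau_D\|v\|^2. \tag{6}$$

### B.2 Integration by parts

Let $\Pi=I-O^\top\hat PO$ and $\xi=\Pi u$. Then $\|\xi\|$ is at most the estimation error. For $\varepsilon>0$, set $\psi=(\|\xi\|^2+\varepsilon^2)^{1/2}$.

From $\partial_i\Pi=\Pi K_i-K_i\Pi$ and $K_iu=\mathcal E_L^2g_i$, we obtain
$$g_i^\top\partial_i\xi=\mathcal E_L^2\,g_i^\top\Pi g_i-v^\top\xi,\qquad \xi^\top\partial_i\xi=\mathcal E_L^2\,g_i^\top\xi .$$
Since $\Pi$ has corank $k$, we have $\sum_ig_i^\top\Pi g_i\ge n-k$. Hence
$$\sum_i\partial_i\frac{g_i^\top\xi}\psi=\frac{\mathcal E_L^2}{\psi}\Big(\sum_ig_i^\top\Pi g_i-\sum_i\frac{(g_i^\top\xi)^2}{\psi^2}\Big)-n\frac{v^\top\xi}\psi\ \ge\ (n-k-1)\frac{\mathcal E_L^2}\psi-n\frac{v^\top\xi}\psi .$$

The functions $f_i=g_i^\top\xi/\psi$ and their derivatives are bounded. Invariance of the Haar measure thus gives $\mathbb E\,\partial_if_i=-\mathbb E\,f_i\dot l_i$. Taking expectations and using $g_i\perp v$, (5) and (6),
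$$(n-k-1)\,\mathcal E_L^2\,\mathbb E\frac1\psi\le\mathbb E\Big\langle nv-\sum_i\dot l_ig_i,\frac\xi\psi\Big\rangle\le\Big(n^2\|v\|^2+\sum_i\mathbb E\,\dot l_i^{\,2}\Big)^{1/2}\le\sqrt{Lp^2+\tau_D}\ \mathcal E_L .$$
Apply $\mathbb E[1/\psi]\ge1/\mathbb E\psi$, let $\varepsilon\to0$, and use (3). ∎

## C Proof of Lemma 1

Admissibility gives $\beta a\ge k\max\{1,\nu\}$. Together with Assumption 1, this yields
$$B\ge\frac{(1+\nu)k}{16\rho^2},\qquad B\le\frac{\beta T_c}4,\qquad T_0\le C\eta^2T_c\le\frac{T_c}4,\qquad 1\le n_B\le\frac{8m}\beta. \tag{7}$$
In particular, $(1+\nu)(k+\ell)/B\le C\eta^2$.

### C.1 Accuracy of the pilots

Fix an epoch, and let $U$ be the signal frame at its end. Apply Lemma 3 to each batch, with this reference time, $V=I$ and $y=4\ell$. This is allowed because $\eta^2b_0\ge\ell k$, and it gives $\theta+\omega\le C\eta$. In the basis $(U,U_\perp)$, the multipliers satisfy
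$$\hat M_i=\begin{pmatrix}\mathsf a_i&\mathsf b_i^\top\\ \mathsf b_i&\mathsf c_i\end{pmatrix},\qquad \mathsf a_i\succeq\frac\delta4I,\qquad\|\mathsf b_i\|,\|\mathsf c_i\|\le\varepsilon\delta,\qquad\varepsilon=C\eta\le\frac1{50},$$
each with high probability.

Starting from $H_{n_P}=0$, define backward
$$N_i=\mathsf a_i+H_i\mathsf b_i,\qquad H_{i-1}=N_i^{-1}(\mathsf b_i^\top+H_i\mathsf c_i).$$
By induction, $\|N_i^{-1}\|\le8/\delta$ and $\|H_i\|\le1$. Moreover, $[I,H_i]\hat M_i=N_i[I,H_{i-1}]$.

Let $\Phi_0$ be the Gaussian start, and put
$$\Phi_i=\hat M_i\Phi_{i-1},\qquad E_i=\Phi_i([I,H_i]\Phi_i)^{-1},\qquad h_i=\|U_\perp^\top E_i\| .$$
Then $E_i=\hat M_iE_{i-1}N_i^{-1}$. The identity $[I,H_i]E_i=I$ gives $\|U^\top E_i\|\le1+h_i$. Hence
$$h_i\le8\varepsilon+16\varepsilon h_{i-1}\le8\varepsilon+h_{i-1}/e .$$

The matrix $H_0$ is independent of $\Phi_0$, and $[I,H_0]$ has all singular values at least one. By (F1) and (F4), $h_0\le C(pT)^6$ with high probability. Thus $h_{n_P}\le C\eta$. This number is the tangent of the largest angle between $U$ and the epoch's output.

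Finally, $\gamma(T_0+B)\le\rho$. A union bound shows that, with probability at least $1-C/T$,
$$d(Q_j,U_{t_j})\le C\eta\quad\text{for all }j\ge1. \tag{8}$$

### C.2 Decomposing a sketch

Fix $j$ and use the notation of Appendix A.3 for $I_j$, with $t_*=t_j$. Thus $\theta\le\beta\rho$. Write $A=U\Lambda^{1/2}$ and $Q=Q_j$, and set
$$W_Q=Q^\top W,\qquad\Theta=Q^\top XX^\top Q,\qquad\Omega=X^\top Q\Theta^{-1/2}.$$
The matrix $\Omega$ is a $B\times k$ frame. Let $G'$ be an auxiliary $k\times k$ standard Gaussian matrix. Direct expansion gives $Y_j=F_j+G_j+\Xi_j$, where
$$F_j=\sigma^{-1}AZ\Omega,\qquad G_j=(I-QQ^\top)W\Omega+QG',$$
$$\Xi_j=\sigma^{-1}\Delta\Omega+Q\big[W_QS^\top Q+\sigma(W_QW_Q^\top-BI)\big]\Theta^{-1/2}-QG' .$$

Condition on the past, on $Z$ and on $W_Q$. This fixes $Q$ and $\Omega$, while $(I-QQ^\top)W$ keeps its Gaussian law. So $G_j$ is standard Gaussian and independent of the past. Taking the blocks in chronological order shows that $G=[G_1,\dots,G_{n_B}]$ is standard Gaussian.

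Let $\mathfrak E$ be the event on which (8) holds and every $I_j$, $j\ge1$, satisfies Lemma 3(a) and
$$\|W_QW_Q^\top/B-I\|+\|W_QZ^\top\|/B\le C\sqrt{(k+\ell)/B}.$$
By (F2), (F3) and a union bound, $\mathbb P(\mathfrak E)\ge1-C/T$.

### C.3 The signal

Multiplying $Q$ on the right by an orthogonal matrix does not change $F_jF_j^\top$. On $\mathfrak E$, we may therefore assume $\|Q-U\|\le C\eta$. With $O(\cdot)$ referring to the operator norm,
$$Q^\top X=\Lambda^{1/2}Z+\sigma W_Q+O(\eta\sqrt{\delta B}).$$
Using (7) and $\sigma^2\le\nu\delta$, we obtain
$$\Theta/B=\Lambda+\sigma^2I+O(\eta(\delta+\sigma^2)),\qquad Q^\top XZ^\top/B=\Lambda^{1/2}+O(\eta\sqrt\delta). \tag{9}$$
Therefore
$$Z\Omega\Omega^\top Z^\top/B=\Lambda(\Lambda+\sigma^2I)^{-1}+O\big(\eta\delta/(\delta+\sigma^2)\big).$$
The main term is at least $\delta/(\delta+\sigma^2)$ times the identity, so the relative error is $O(\eta)$. Conjugating by $A/\sigma$ gives
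$$(1-C\eta)BJ_{t_j}\preceq F_jF_j^\top\preceq(1+C\eta)BJ_{t_j}.$$
Summing over $j$ proves the first claim.

### C.4 The remainder

On $\mathfrak E$, (9) gives $\|\Theta^{-1/2}\|^2\le C/(B(\delta+\sigma^2))$. Condition on the past and on $Z$ satisfying Lemma 3(a). By (F2) and (F3),
$$\mathbb E\|W_QS^\top Q\|^2\le Ck\delta B,\qquad\mathbb E\|W_QW_Q^\top-BI\|^2\le CkB,\qquad\mathbb E\|\Delta W_Q^\top\|^2\le C\theta^2\delta Bk .$$
Also $\Delta\Omega=(\Delta S^\top Q+\sigma\Delta W_Q^\top)\Theta^{-1/2}$, and $\sigma^2k\le\delta B$ by (7). Hence
$$\mathbb E\big[\|\Xi_j\|^2\mathbf 1_{\mathfrak E}\big]\le Ck+C\frac{\theta^2\delta B(\delta B+\sigma^2k)}{\sigma^2B(\delta+\sigma^2)}\le C\Big(k+\frac{\theta^2B}\nu\Big)\le C\beta^3p .$$
Summing over $n_B\le8m/\beta$ blocks proves the second claim. ∎

## D Proof of Theorem 2

Note that $L\epsilon=\kappa\ge m\beta^2$ and $\beta^2\le\epsilon$.

### D.1 Projection as ridge regression

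**Lemma 4.** *Let $Y=F+N$, and let $\Pi_0$ project onto a space containing $u$ and $\operatorname{ran}F$. Suppose that $\|\Pi_0N\|\le\zeta$, and that $\big|\|(I-\Pi_0)Nw\|-\sqrt p\big|\le\zeta$ for all unit $w$. Let $\hat V$ hold the leading $\min\{D,\operatorname{rank}Y\}$ left singular vectors of $Y$. Then, for $L\ge1$,*
$$\|(I-\hat V\hat V^\top)u\|\le\Big[u^\top\Big(I+\frac{FF^\top}{Lp}\Big)^{-1}u\Big]^{1/2}\Big(1+\frac{s_{D+1}(F)+5\zeta+2p^{1/4}\zeta^{1/2}}{\sqrt{Lp}}\Big).$$
*Singular values beyond the rank are zero.*

*Proof.* Put $Y'=\Pi_0Y$ and $Y''=Y-Y'$. Let $\Pi$ project onto the right singular vectors paired with $\hat V$. For unit $x\in\ker\Pi$, Weyl's inequality gives
$$\|Y'x\|^2+\|Y''x\|^2\le s_{D+1}(Y)^2\le s_{D+1}(Y')^2+\|Y''\|^2 .$$
Since $\|Y''\|^2-\|Y''x\|^2\le4\zeta(\sqrt p+\zeta)$, it follows that
$$\|Y'(I-\Pi)\|\le s_{D+1}(F)+3\zeta+2p^{1/4}\zeta^{1/2}.$$

Let $v=(I+FF^\top/(Lp))^{-1}u$ and $w=F^\top v/(Lp)$. Then $u=v+Fw$, $\Pi_0v=v$, and $\|v\|^2+Lp\|w\|^2=u^\top v$. The vector $Y\Pi w$ lies in $\operatorname{ran}\hat V$, and
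$$u-Y\Pi w=(v-Y''\Pi w)+(F-Y')w+Y'(I-\Pi)w .$$
By orthogonality, the first term has norm at most $\sqrt{u^\top v}+\zeta\|w\|$. The second has norm at most $\zeta\|w\|$. Conclude using $\|w\|\le\sqrt{u^\top v/(Lp)}$. ∎

### D.2 Comparing $\tilde J$ with $J$

Fix a unit vector $y$. Put $f(t)=\|R_t^\top y\|$ and $\Sigma=\sum_{t\in I}f(t)^2$, where $I=\bigcup_{j\ge1}I_j$. By Lemma 2(a),
$$\Big|\sqrt\Sigma-\sqrt{y^\top\tilde Jy}\Big|\le C\gamma B\sqrt{T/\nu}\le C\sqrt{pm\beta^2}. \tag{10}$$

At most $T_0+2B\le C(\eta^2+\beta)T_c$ times lie outside $I$. By (7), each of them is within distance $2T_c$ of at least $T_c/4$ times in $I$. Averaging over those times gives $f(t)^2\le C(\Sigma+p)/T_c$. Hence $y^\top Jy\le\Sigma+C(\eta^2+\beta)(\Sigma+p)$.

Combining this with (10) and Lemma 1, we obtain on $\mathfrak E$
$$LpI+J\preceq(1+C\eta+C\sqrt\epsilon)(LpI+FF^\top). \tag{11}$$
Inequality (10) also gives $\tilde J\preceq2J+Cpm\beta^2I$. By Lemma 2(c), $\lambda_{2kr+1}(J)\le\tau_{kr}/(kr)\le Cp\chi(r)$. Thus, on $\mathfrak E$,
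$$s_{2kr+1}(F)^2\le CLp\epsilon. \tag{12}$$

### D.3 Accuracy of the learned space

Let $\Pi_0$ project onto the deterministic space $\sum_{j=0}^{n_B}\operatorname{ran}A_{t_j}$. Its dimension and the number of columns of $Y$ are at most $2kn_B\le16pm\beta^2$. The hypotheses of Lemma 4 hold with $N=G+\Xi$ and
$$\zeta=\sup_{\|w\|=1}\big|\|Gw\|-\sqrt p\big|+\|\Pi_0G\|+\|\Xi\| .$$
By (F1) and Lemma 1, $\mathbb E[\zeta^2\mathbf 1_{\mathfrak E}]\le CLp\epsilon$. No independence between $F$ and $G$ is needed.

Put $\alpha=\|(I-\hat V\hat V^\top)U_T\|$. Lemma 4, (11) and (12) give
$$\big(\mathbb E[\alpha^2\mathbf 1_{\mathfrak E}]\big)^{1/2}\le(1+C\eta+C\epsilon^{1/4})\,\mathcal E_L. \tag{13}$$

### D.4 The final block

The block $X_0$ is independent of $\hat V$. Apply Lemma 3 to it with $t_*=T$, and suppose that part (a) holds and $\alpha\le1/2$.

Then $\hat V^\top M^0\hat V$ has rank $k$, and its nonzero eigenvalues are at least $3\delta/8$. Its range, mapped back by $\hat V$, is the span of $\hat V\hat V^\top U_T$. This span is at distance $\alpha$ from $\operatorname{ran}A_T$.

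Since $\theta\le\beta\rho$ and $2kr\nu/B\le16\beta^2\rho^2$, Lemma 3(b) and (F5) bound the expected additional error by $C\beta\rho$. Using $\mathbf 1\{\alpha>1/2\}\le4\alpha^2$, we get
$$\mathcal R^\phi(\mathcal A)\le\mathbb E\big[(\alpha+4\alpha^2)\mathbf 1_{\mathfrak E}\big]+C\beta\rho+C/T .$$

By Lemma 2(b),
$$\beta\rho\le C\sqrt\epsilon\,\mathcal E_L,\qquad 1/T\le C\rho\,\mathcal E_L,\qquad\mathcal E_L\le\sqrt2\rho+\epsilon .$$
For the last bound, either $L=1$ or $\epsilon=1$. Together with (13), these inequalities prove the upper bound.

### D.5 The oracle error

Equivariance gives $\mathcal R^\circ\le\mathcal R^\phi$. For the lower bound, apply Theorem 1 with $D=k\lceil r/4\rceil$. Admissibility and $p\ge16k$ give $(D+k+3)/p\le\min\{5\beta^3,9/16\}$. Lemma 2(c) gives $\tau_D\le C\beta^3Lp^2$. Since $\beta^3\le\epsilon$, the claim follows. ∎

## E Proof of Theorem 3

Set
$$\beta=\frac\Psi{\sqrt m}=\max\Big\{m^{-1/2},\ \min\big\{1,\ (m^2/q^3)^{1/11},\ (q\rho^2)^{-1/5}\big\}\Big\}.$$
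Considering $m\le q^{2/5}$ and $m>q^{2/5}$ separately shows that $q^{-1/5}\le\beta\le1$. By Assumption 2, $\beta$ is admissible.

### E.1 Upper bound

Suppose $\beta<1$. Then $\beta^{11}\ge m^2/q^3$ or $\beta^5\ge1/(q\rho^2)$. Since $r\ge\beta^3q/2$, either inequality gives $\chi(r)\le8m\beta^2$. So $\kappa\le9\Psi^2$, and Theorem 2 gives a ratio of at most $C\Psi$.

Suppose $\beta=1$. Apply Theorem 1 with $D=0$ and $L=m/\rho^2$. Lemma 2 gives $\mathcal E_L\ge c$ and $\tau_0\le CLp^2$, so $\mathcal R^\circ\ge c\rho/\sqrt m$. By (4), a ratio of $C\sqrt m=C\Psi$ is attained.

### E.2 Constructing the trajectories

The next lemma lets the oracle identify a basis of the signal space. It uses the standard passage from Cayley expanders to conjugation actions [22].

**Lemma 5.** *There are absolute constants $d_0,C$ with the following property. For each $k$, there are orthogonal $k\times k$ matrices $\pi_1=I,\pi_2,\dots,\pi_{d_0}$ such that, for all $N\in\mathbb R^{k\times k}$,*
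$$\min_{\lambda\in\mathbb R}\|N-\lambda I\|_F\le C\max_l\|\pi_lN-N\pi_l\|_F .$$

*Proof.* Assume $k\ge2$. By Kassabov [21, Theorem 3], the symmetric groups have generating sets of bounded size whose Cayley graphs are uniform expanders. Equivalently, in every orthogonal representation, the distance of a vector from the invariant vectors is at most a constant times its largest displacement by a generator.

Apply this to conjugation by permutation matrices. We get $N=\lambda I+\lambda'\mathbf 1\mathbf 1^\top/k+N'$, with $\|N'\|_F$ bounded as required. Now add a diagonal sign matrix with $\lfloor k/2\rfloor$ negative entries. Its commutator with $\mathbf 1\mathbf 1^\top/k$ has Frobenius norm at least one, which bounds $|\lambda'|$. ∎

Since $\mathcal C^*\ge1$, we may assume that $\Psi$ exceeds a large constant. Then $\beta$ equals the inner minimum in its definition. For the rest of the proof, redefine
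$$L=\Psi^2=m\beta^2,\qquad r=\lceil\beta^3q/2\rceil,\qquad h=\Big\lfloor\frac T{8(r+d_0)}\Big\rfloor,\qquad\varphi=\frac{\beta\rho}8 .$$
We have $(r+1)k\le p$ and $r\le\beta^3q$. The latter implies $\chi(r)\ge L$. Hence $h\asymp T/r$ and
$$\min\{\gamma^2h^3,h\}\ge ca\chi(r)\ge caL\ge a. \tag{14}$$

Fix mutually orthogonal $p\times k$ frames $U,V_1,\dots,V_r$. An *excursion toward $V$* consists of $4h$ frames $U\cos\theta_t+V\sin\theta_t$. The angles run through
$$\theta(s)=\min\{\gamma s,\ \gamma(2h-s),\ 1/2\},\qquad s=1,\dots,2h,$$
and then through their negatives.

Let $i\in\{1,\dots,k\}$, and let $g=(g_1,\dots,g_r)\in\{\pm(rk)^{-1/2}\}^{rk}$ with $g_j\in\mathbb R^k$. Put $u=U\mathbf e_i$ and $f=\sum_jV_jg_j$. Define $\mathcal A_{i,g}=(\sqrt\delta\,U_t)_{t\le T}$ in three phases.

1. For the first $\lfloor T/4\rfloor$ steps, $U_t=U$.
2. Next come excursions toward $V_1\pi_1,\dots,V_1\pi_{d_0}$, and then toward $V_1,\dots,V_r$. They take at most $T/2$ steps in total.
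3. In the remaining steps, $U_t$ is $U$ with column $i$ replaced by $u\cos\varphi_t+f\sin\varphi_t$, where $\varphi_t=(\varphi-\gamma(T-t))_+$.

The angle $\varphi_t$ is nonzero for at most $\beta T_c/8+1\le\min\{T/4,\,2\beta T_c\}$ steps. Consecutive subspaces are at distance at most $\gamma$, so $\mathcal A_{i,g}\in\mathrm{Tu}(\delta,\Gamma)$.

### E.3 Every estimator has average error at least $c\beta\rho$

For projectors $P,P'$ of rank $k$,
$$\mathrm{KL}\big(\mathcal N(0,\sigma^2I+\delta P)\,\|\,\mathcal N(0,\sigma^2I+\delta P')\big)=\frac{\operatorname{tr}(P(I-P'))}{2\nu}.$$
Fix $i$. If $g$ and $g'$ differ in one sign, the laws of the data have divergence at most
$$2\beta T_c\cdot\frac1{2\nu}\cdot\frac{4\varphi^2}{rk}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Assouad's lemma [20, Theorem 2.12] shows that any estimate of a uniformly random $g$ has at least $3rk/8$ wrong signs in expectation.

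Sign vectors at Hamming distance $n$ give terminal subspaces at distance at least $c\varphi\sqrt{n/(rk)}\ge c\varphi n/(rk)$. Decoding an estimator to the nearest terminal subspace therefore yields
$$\operatorname{avg}_{i,g}\mathcal R^\phi(\mathcal A_{i,g})\ge c\beta\rho\qquad\text{for every }\phi. \tag{15}$$

### E.4 The oracle has average error at most $C\rho/\sqrt m$

Let the data come from $O\mathcal A_{i,g}$, with $O$ unknown. We use only the first two phases, whose law does not depend on $(i,g)$.

**Step 1: estimating the excursions.** Consider $n\ge a$ observations whose signals lie in a fixed $2k$-dimensional space. For fixed signs $\varsigma_t$,
$$\mathbb E\Big\|\sum_t\varsigma_t(x_tx_t^\top-\mathbb Ex_tx_t^\top)\Big\|^2\le C\delta^2an. \tag{16}$$
Indeed, (F2) and (F3) bound the signal, cross and noise terms in $L^2$ by constant multiples of $\delta(\sqrt{kn}+k)$, $\sigma\sqrt{\delta np}$ and $\sigma^2(\sqrt{pn}+p)$. Each is at most $C\delta\sqrt{an}$.

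Put $H_0=UU^\top$. The sample covariance of phase 1, shifted by $-\sigma^2I$ and divided by $\delta$, gives an estimate $\hat H_0$ with
$$\mathbb E\|\hat H_0-OH_0O^\top\|^2\le Ca/T=C\rho^2/m\le C/L. \tag{17}$$

For an excursion toward $V$, take $\varsigma_t=1$ in its first half and $\varsigma_t=-1$ in its second. Put $H(V)=VU^\top+UV^\top$. The terms that are even in $\theta_t$ cancel, so
$$\sum_t\varsigma_t\,\mathbb Ex_tx_t^\top=\delta\varkappa\,OH(V)O^\top,\qquad\varkappa=\sum_{s=1}^{2h}\sin2\theta(s)\ge ch\min\{\gamma h,1\}.$$
By (14) and (16), $\hat H(V)=(\delta\varkappa)^{-1}\sum_t\varsigma_tx_tx_t^\top$ satisfies
$$\mathbb E\|\hat H(V)-OH(V)O^\top\|^2\le Cah/\varkappa^2\le C/L. \tag{18}$$

**Step 2: estimating the frame.** Let $H_l=H(V_1\pi_l)$ and $\hat H_l=\hat H(V_1\pi_l)$ for $1\le l\le d_0$. Choose an orthogonal $\hat O$ minimizing $\max_{0\le l\le d_0}\|\hat H_l-\hat OH_l\hat O^\top\|$. Let $\xi$ be the value of this criterion at $O$. By (17) and (18), $\mathbb E\xi^2\le C/L$.

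The commutator of $\tilde O=O^\top\hat O$ with each $H_l$ has norm at most $2\xi$. Since $H_0H_1H_l=U\pi_lU^\top$ for $l\ge1$, the matrix $N=U^\top\tilde OU$ satisfies
$$\|\pi_lN-N\pi_l\|\le6\xi,\qquad\|\tilde OU-UN\|\le2\xi .$$
Lemma 5 gives $\|\tilde OU-\lambda U\|_F\le C\xi\sqrt k$ for some $\lambda$. Comparing norms gives $\big||\lambda|-1\big|\le C\xi$. So $\hat U=\hat OU$ satisfies
$$\min_\pm\|\pm\hat U-OU\|_F\le C\xi\sqrt k. \tag{19}$$

**Step 3: estimating the terminal subspace.** The oracle knows $(i,g)$. It sets $\hat u=\hat U\mathbf e_i$ and $\hat f=\sum_j\hat H(V_j)\hat Ug_j$, and returns the leading $k$-dimensional eigenspace of
$$\hat H_0+\tfrac12\tan(2\varphi)\,(\hat u\hat f^\top+\hat f\hat u^\top).$$
This matrix is unchanged by $\hat U\mapsto-\hat U$, so we may take the plus sign in (19). Averaging over $i$ and over the independent signs of $g$ gives
$$\operatorname{avg}_i\|\hat u-Ou\|^2=\frac{\|\hat U-OU\|_F^2}k,\qquad\operatorname{avg}_g\|\hat f-Of\|^2=\frac1{rk}\sum_j\|\hat H(V_j)\hat U-OV_j\|_F^2 .$$
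Since $H(V_j)U=V_j$, (18) and (19) bound both expectations by $C/L$.

The matrix $H_0+\frac12\tan(2\varphi)(uf^\top+fu^\top)$ has leading eigenspace $\operatorname{ran}U_T$ and eigengap at least one. By (F5) and (17), the average error is at most
$$C\big(\rho/\sqrt m+\varphi/\sqrt L\big)\le C\rho/\sqrt m$$
for every $O$. Integrating over $O$ and using (3) gives
$$\operatorname{avg}_{i,g}\mathcal R^\circ(\mathcal A_{i,g})\le C\rho/\sqrt m. \tag{20}$$

### E.5 Proving the theorem

A supremum of ratios is at least the ratio of the averages. By (15) and (20), every estimator has competitive ratio at least $c\beta\sqrt m=c\Psi$. Together with Appendix E.1, this proves Theorem 3. ∎
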